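# The price of dynamic dualization: sharp small-step rates for subgradient relax-and-cut without removals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic Lagrangian relaxation, a constraint is dualized only after a separation oracle has found it. We ask how much speed is lost compared with dualizing every constraint from the start. We study the subgradient method that starts from zero multipliers, removes no constraint, and at each iteration adds a constraint most violated by the ergodic primal point. Let $t$ be the sum of the stepsizes, $R$ the $\ell_1$ norm of a dual solution, and $X$ the Euclidean radius of the initial dual sublevel set. Up to discretization terms, which depend on the number of generated constraints and vanish with the stepsizes, the best dual value has error at most $(\frac14+o(1))R^2\ln t/t$ with Shor's primal weights, and at most $(R^2+X^2)/t$ with linearly growing weights. Neither expression involves the number of constraints or the primal dimension. The logarithm and the constant $\frac14$ are sharp, and no choice of weights beats $R^2/t$ in the worst case. If the oracle only approximates the largest violation within a fixed factor $\beta>1$, then with either set of weights and small steps the error can stay constant until $t$ is exponential in the number of constraints.

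## 1. Introduction

Consider the problem

$$\max\{C(p):\ p\in Q\subset\mathbb R^{m_p},\ g_j(p)\le 0,\ j=1,\dots,n\},\tag{1}$$

where $Q$ is compact and $n$ may be exponential in $m_p$. Either $C$ and the $g_j$ are affine, as in mixed-integer linear programming, or $Q$ is convex, $C$ is concave and the $g_j$ are convex. The dual problem is

$$f^*=\min_{x\ge0}f(x),\qquad f(x)=\max_{p\in Q}\{C(p)-\langle x,g(p)\rangle\}.\tag{2}$$

We assume that some $p_0\in\operatorname{conv}Q$ satisfies $g_j(p_0)\le-\gamma<0$ for all $j$. Then $f^*$ is the value of (1) with $Q$ replaced by $\operatorname{conv}Q$. Our estimates use three positive constants $R,X,D$ such that

- some solution $x^*$ of (2) has $|x^*|_1\le R$;
- $|x|\le X$ whenever $x\ge0$ and $f(x)\le f(0)$;
- $f(0)-f^*\le D$.

Since $f(x)\ge C(p_0)+\gamma|x|_1$, any positive $R=X\ge(f(0)-C(p_0))/\gamma$ will do.

If all constraints are dualized, the subgradient method started at $0$ satisfies the classical estimate

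$$\min_{\ell<K} f(x^\ell)-f^*\le\frac{|x^*|^2+\sigma}{2t}.\tag{3}$$

Here $t$ is the sum of the $K$ stepsizes and $\sigma$ is the sum of the squared step lengths before projection. The number of constraints enters explicitly only through $\sigma$, which small steps make negligible. Primal recovery by averaging is also well understood in this static setting [Sho85, SC96, LPS99, NO09, GPS15].

Relax-and-cut methods [BC81, EGM94, Luc05] instead dualize a working set of constraints supplied by a separation oracle. Belloni and Sagastizábal [BS09] proved convergence of a bundle version. Emiel and Sagastizábal [ES08] did so for a subgradient version that separates an ergodic average of Lagrangian solutions. Their theory allows general primal weights and approximate oracles. It is asymptotic: without removals, the proof waits until the working set stops changing. To our knowledge, no rate is known for this method.

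We ask what becomes of (3) when the constraints must be discovered in this way. We treat the method without removals. Apart from discretization terms, the answer has three parts.

1. With an exact maximum violation oracle, a bound independent of $n$ survives. The Euclidean norm of $x^*$ is replaced by its $\ell_1$ norm.
2. The primal weights, which have no effect on static dual iterates, change the dual rate. Shor's weights give a worst-case error $(\frac14+o(1))R^2\ln t/t$. Linearly growing weights give $(R^2+X^2)/t$, which is asymptotically best possible among all weights when $X/R\to0$.
3. With an oracle accurate within a factor $\beta$, the bounds hold with $R$ multiplied by $\beta^N$, where $N$ is the number of generated constraints. Exponential dependence on $N$ is unavoidable for fixed $\beta>1$.

These are rates in $t$. The main discretization term is $N\sqrt\sigma$, and it cannot be made independent of $N$. The resulting iteration count for an exact oracle is polynomial in $N$.

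Iteration counts independent of $n$ are known for other methods. Dadush et al. [DHHW22] need $O(\varepsilon^{-2})$ separation calls, using a method that is not a Lagrangian relaxation. Assos et al. [AAD23] bound the rounds of a double oracle method by a quantity exponential in a combinatorial dimension of the problem. We do not improve these counts.

Several ingredients have precedents. Following the largest cumulative payoff is the basic idea in the analysis of fictitious play [Rob51], whose continuous-time version has rate $1/t$ in zero-sum games [Har98]. Comparisons between explicit and proximal iterations are surveyed in [PS10]. Rates in the $\ell_1$ norm are familiar for greedy coordinate descent on smooth functions [NSL15], whereas our $f$ is nonsmooth. Our lower bounds use the triangular pattern of threshold games, as in [AAD23].

Section 2 describes the method and gives estimates that hold for any growing working sets. Section 3 brings in the oracle. Section 4 proves the rates, and Section 5 the lower bounds. We write $|\cdot|$ for the Euclidean norm and $V(p)=\max\{0,g_1(p),\dots,g_n(p)\}$ for the violation at $p$.

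## 2. Preliminary primal-dual estimates

### 2.1. The iterations

Choose stepsizes $\lambda_\ell>0$ and numbers $0<\omega_0\le\omega_1\le\cdots$, and put

$$t_\ell=\sum_{i<\ell}\lambda_i,\qquad \theta_\ell=\lambda_\ell\omega_\ell,\qquad \Theta_\ell=\sum_{i\le\ell}\theta_i .$$

Fix $\beta\ge1$. Starting from $x^0=0$ and $J_{-1}=\emptyset$, iteration $\ell=0,1,\dots$ runs the three blocks of [ES08].

**Primal block.** Find a maximizer $p^\ell\in Q$ in (2) at $x^\ell$, and set $\bar p^\ell=\Theta_\ell^{-1}\sum_{i\le\ell}\theta_ip^i$.

**Constraints management block.** Choose $J_\ell\supseteq J_{\ell-1}$ such that

$$V(\bar p^\ell)>0\quad\Longrightarrow\quad \beta g_j(\bar p^\ell)\ge V(\bar p^\ell)\ \text{ for some } j\in J_\ell .\tag{4}$$

**Dual block.** Let $g^\ell$ be $g(p^\ell)$ with the components outside $J_\ell$ set to zero. Let $x^{\ell+1}$ be the projection of $x^\ell+\lambda_\ell g^\ell$ onto the face $\mathcal F_\ell=\{x\ge0:\ x_j=0\text{ for }j\notin J_\ell\}$.

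For $\beta=1$, one call to a maximum violation oracle ensures (4). For $\beta>1$, a $\beta$-approximation algorithm for the maximum violation suffices. Both are smart oracles in the sense of [BS09, ES08].

The *power weights of order $k\ge0$* are defined by

$$\Theta_\ell=t_{\ell+1}^{\,k+1}.$$

Then $\omega_\ell$ is the mean of $(k+1)u^k$ over $[t_\ell,t_{\ell+1}]$, so it is nondecreasing and at most $(k+1)t_{\ell+1}^k$. Shor's weights $\theta_\ell=\lambda_\ell$ are the case $k=0$. We call the case $k=1$ *linear weights*.

Until the end of Section 4, fix a horizon $K\ge1$ and write

$$t=t_K,\qquad N=|J_{K-1}|,\qquad \sigma=\sum_{i<K}\lambda_i^2|g^i|^2,\qquad \bar\lambda=\max_{i<K}\lambda_i .$$

### 2.2. Dual estimates

Let $z\in\mathcal F_i$. The vector $x^i-z$ is supported in $J_i$, and $-g(p^i)\in\partial f(x^i)$. Since the projection is nonexpansive,

$$|x^{i+1}-z|^2\le|x^i-z|^2+2\lambda_i\big(f(z)-f(x^i)\big)+\lambda_i^2|g^i|^2 .\tag{5}$$

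The values $f(x^i)$ are not monotone. We therefore introduce, for the analysis only, proximal iterates on the same faces:

$$y^0=x^0,\qquad y^{i+1}=\operatorname*{argmin}_{y\in\mathcal F_i}\Big\{f(y)+\frac{|y-y^i|^2}{2\lambda_i}\Big\}.$$

Put $\Delta_i=f(y^i)-f^*\ge0$ and $\xi_i=|y^{i+1}-y^i|$.

**Lemma 2.1.** *For $0\le i<K$:*

1. $\xi_i^2\le\lambda_i(\Delta_i-\Delta_{i+1})$;
2. $|x^{i+1}-y^{i+1}|^2\le\sum_{l\le i}\lambda_l^2|g^l|^2\le\sigma$, *and* $|x^{i+1}|\le X+\sqrt\sigma$;
3. $\lambda_i\Delta_{i+1}\le\lambda_i(f(x^i)-f^*)+\sqrt\sigma\,\xi_i$.

*Proof.* The optimality condition for $y^{i+1}$ gives

$$\lambda_i\big(f(y^{i+1})-f(z)\big)\le\langle y^i-y^{i+1},\,y^{i+1}-z\rangle\qquad(z\in\mathcal F_i).\tag{6}$$

The faces increase with $i$, so $x^i,y^i\in\mathcal F_i$. Taking $z=y^i$ proves item 1. Taking $z=x^i$ gives

$$2\lambda_i\big(f(y^{i+1})-f(x^i)\big)\le|x^i-y^i|^2-|x^i-y^{i+1}|^2-\xi_i^2 .$$

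Substituting this into (5) with $z=y^{i+1}$ yields

$$|x^{i+1}-y^{i+1}|^2\le|x^i-y^i|^2+\lambda_i^2|g^i|^2 .$$

Moreover $f(y^{i+1})\le f(0)$ by item 1, so $|y^{i+1}|\le X$. This proves item 2.

Finally, for $z=x^i$ the right side of (6) equals $\langle y^i-y^{i+1},y^i-x^i\rangle-\xi_i^2$. This is at most $\sqrt\sigma\,\xi_i$, which proves item 3. ∎

### 2.3. Primal estimates

The next lemma is the usual weak duality estimate for ergodic averages; compare [NO09]. It holds even if $x^*$ is supported outside the working set. Put

$$M_\ell=\Theta_\ell V(\bar p^\ell),\qquad B_\ell=\tfrac12(\omega_\ell-\omega_0)(X+\sqrt\sigma)^2+\tfrac12\omega_\ell\sigma .$$

**Lemma 2.2.** *For $0\le\ell<K$,*

$$\sum_{i\le\ell}\theta_i\big(f(x^i)-f^*\big)\le\Theta_\ell\big(C(\bar p^\ell)-f^*\big)+B_\ell\le RM_\ell+B_\ell .$$

*Proof.* We have $\langle x^i,g^i\rangle=C(p^i)-f(x^i)$ and $|x^{i+1}|\le|x^i+\lambda_ig^i|$. Hence

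$$2\lambda_i\big(f(x^i)-C(p^i)\big)\le|x^i|^2-|x^{i+1}|^2+\lambda_i^2|g^i|^2 .$$

Multiply by $\omega_i/2$ and sum by parts. Since $x^0=0$ and $|x^i|\le X+\sqrt\sigma$, the right side sums to at most $B_\ell$. Concavity of $C$ then gives the first inequality.

For the second, every $p\in\operatorname{conv}Q$ satisfies $f^*\ge C(p)-\langle x^*,g(p)\rangle\ge C(p)-RV(p)$. ∎

## 3. Index sets and constraint violation

In the static method, the cumulative violation of a constraint is bounded by its multiplier. In the dynamic method, a constraint can accumulate violation while its multiplier is held at zero. The following lemma bounds the largest cumulative violation by the weighted length of the proximal path,

$$P_\ell=\sum_{i\le\ell}\omega_i\xi_i .$$

For $\beta=1$, the coefficient of this length does not depend on how many constraints have entered.

**Lemma 3.1.** *For $0\le\ell<K$,*

$$M_\ell\le\beta^N\big(P_\ell+2N\omega_\ell\sqrt\sigma\big).$$

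*Proof.* Put $M_{-1}=0$ and suppose $M_\ell>0$. Let $j\in J_\ell$ be given by (4), and let $a\le\ell$ be the first iteration with $j\in J_a$. By (4) and convexity of $g_j$,

$$\beta^{-1}M_\ell\le\Theta_\ell\, g_j(\bar p^\ell)\le M_{a-1}+\sum_{i=a}^{\ell}\theta_i\,g_j(p^i).$$

Put $e^i=x_j^i-y_j^i$, so that $|e^i|\le\sqrt\sigma$. For $i\ge a$ the index $j$ belongs to $J_i$, and therefore

$$\lambda_ig_j(p^i)\le x_j^{i+1}-x_j^i\le\xi_i+e^{i+1}-e^i .$$

Since $\omega_i$ is nondecreasing, summation by parts gives $\sum_{i=a}^\ell\omega_i(e^{i+1}-e^i)\le2\omega_\ell\sqrt\sigma$. Consequently

$$M_\ell\le\beta\Big(M_{a-1}+\sum_{i=a}^{\ell}\omega_i\xi_i+2\omega_\ell\sqrt\sigma\Big).\tag{7}$$

If $M_{a-1}>0$, apply (7) again with $a-1$ in place of $\ell$, and continue in this way. Each new index belongs to a working set that contains none of the indices already used. So the process ends after at most $N$ applications. The intervals of summation are disjoint, and the claim follows. ∎

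**Remark 3.2.** It matters that the oracle is called at an average. Let $Q=\{q_1,q_2,w\}$, with $C(q_1)=C(q_2)=0$, $C(w)=-1$ and

$$g(q_1)=(1,-1,\tfrac12),\qquad g(q_2)=(-1,1,\tfrac12),\qquad g(w)=(-1,-1,-1).$$

A maximum violation oracle called at the Lagrangian solutions themselves never returns constraint 3. Yet $f\ge0$ when $x_3=0$, while $f(0,0,\frac23)=-\frac13$.

## 4. Primal-dual convergence rates

**Theorem 4.1.** *Run the method of §2.1 with power weights of order $k\ge0$ and arbitrary positive stepsizes. Put*

$$\rho=\beta^NR+\sqrt\sigma,\qquad \varepsilon=2\rho N\sqrt\sigma+\tfrac12\sigma+\bar\lambda D,$$

$$A=\begin{cases}\dfrac{\rho^2}{4}\Big(1+\ln\Big(1+\dfrac{4Dt}{R^2}\Big)\Big)+\varepsilon, & k=0,\\[3mm] \dfrac{(k+1)^2}{4k}\,\rho^2+(k+1)\Big(\dfrac{(X+\sqrt\sigma)^2}{2}+\varepsilon\Big), & k>0.\end{cases}$$

*Then*

$$\min_{\ell<K}f(x^\ell)-f^*\le\frac{\big(\sqrt{A+\bar\lambda D}+\sqrt{\sigma/2}\,\big)^2}{t},$$

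$$V(\bar p^{K-1})\le\frac{4A}{Rt},\qquad C(\bar p^{K-1})\ge f^*-\frac At .$$

*Proof.* Fix $\ell<K$. Until the last step, all sums run over $0\le i\le\ell$.

*Step 1: a large error forces a long path.* The sequence $\Delta_i$ is nonincreasing and $\Delta_0\le D$, so $\sum\theta_i(\Delta_i-\Delta_{i+1})\le\bar\lambda\omega_\ell D$. Lemma 2.1(3) and Lemma 2.2 then give

$$\sum\theta_i\Delta_i\le RM_\ell+B_\ell+\sqrt\sigma P_\ell+\bar\lambda\omega_\ell D .$$

By Lemma 3.1,

$$\sum\theta_i\Delta_i\le\rho P_\ell+E_\ell,\qquad E_\ell:=\tfrac12(\omega_\ell-\omega_0)(X+\sqrt\sigma)^2+\omega_\ell\varepsilon .\tag{8}$$

*Step 2: a long path forces descent.* Let $\tau\ge0$, $W_i=\tau+\Theta_i$ and $I_\ell=\sum\lambda_i\omega_i^2/W_i$. For any $b>0$, the arithmetic-geometric mean inequality and Lemma 2.1(1) give

$$b\,\omega_i\xi_i\le\frac{W_i\xi_i^2}{\lambda_i}+\frac{b^2\lambda_i\omega_i^2}{4W_i}\le W_i(\Delta_i-\Delta_{i+1})+\frac{b^2\lambda_i\omega_i^2}{4W_i}.$$

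Summation by parts gives

$$\sum W_i(\Delta_i-\Delta_{i+1})=\tau\Delta_0+\sum\theta_i\Delta_i-W_\ell\Delta_{\ell+1}.$$

Together with (8), this yields

$$(b-\rho)P_\ell+W_\ell\Delta_{\ell+1}\le\tau D+E_\ell+\tfrac14b^2I_\ell .\tag{9}$$

Put $\Xi_\ell=\tau D+E_\ell+\frac14\rho^2I_\ell$. Taking $b=\rho$ in (9) gives

$$W_\ell\Delta_{\ell+1}\le\Xi_\ell .\tag{10}$$

Taking $b=2\rho$ gives $\rho P_\ell\le\tau D+E_\ell+\rho^2I_\ell$. Since also $2\rho N\omega_\ell\sqrt\sigma\le E_\ell$, Lemma 3.1 yields

$$M_\ell\le4\beta^N\Xi_\ell/\rho\le4\,\Xi_\ell/R .\tag{11}$$

*Step 3: the weights.* We claim that, for a suitable $\tau$,

$$\Xi_\ell\le A\,t_{\ell+1}^k .\tag{12}$$

If $k=0$, take $\tau=R^2/(4D)$. Then $E_\ell=\varepsilon$, $\tau D\le\rho^2/4$ and

$$I_\ell=\sum\frac{\lambda_i}{\tau+t_{i+1}}\le\ln\Big(1+\frac t\tau\Big).$$

If $k>0$, take $\tau=0$. Then $\omega_i\le(k+1)t_{i+1}^k$, and

$$I_\ell\le(k+1)\sum\frac{\theta_i}{t_{i+1}}\le(k+1)^2\int_0^{t_{\ell+1}}u^{k-1}\,du=\frac{(k+1)^2}{k}\,t_{\ell+1}^k .$$

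In both cases (12) follows.

With $\ell=K-1$, (11) and (12) give the bound on $V$. The bound on $C$ follows from Lemma 2.2, whose left side is nonnegative, and from $B_\ell\le\Xi_\ell$.

*Step 4: back to the subgradient iterates.* By (10) and (12), $t_s\Delta_s\le A$ for $0\le s\le K$. Hence $t_{s+1}\Delta_s\le A+\bar\lambda D$ for $s<K$.

Sum (5) over $s\le i<K$ with $z=y^s$, and use Lemma 2.1(2). This gives

$$2\sum_{i=s}^{K-1}\lambda_i\big(f(x^i)-f(y^s)\big)\le\sigma .$$

Given $\eta\in(0,1)$, choose $s$ with $t_s\le\eta t<t_{s+1}$. Then

$$\min_{i<K}f(x^i)-f^*\le\Delta_s+\frac{\sigma}{2(t-t_s)}\le\frac{A+\bar\lambda D}{\eta t}+\frac{\sigma}{2(1-\eta)t}.$$

The infimum over $\eta$ is the stated bound. ∎

With square-summable stepsizes, as assumed in [ES08], scaling the steps down makes the discretization terms small at all iterations simultaneously.

**Corollary 4.2 (Small steps).** *Let $\beta=1$. Fix the problem, a number $\eta>0$ and a positive square-summable sequence $(\mu_\ell)$. If $\lambda_\ell=h\mu_\ell$ with $h>0$ small enough, then for every $K\ge1$,*

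$$\min_{\ell<K}f(x^\ell)-f^*\le\frac{1+\eta}{t_K}\cdot\begin{cases}\dfrac{R^2}{4}\Big(1+\ln\Big(1+\dfrac{4Dt_K}{R^2}\Big)\Big)&\text{with Shor's weights,}\\[2mm] R^2+X^2&\text{with linear weights.}\end{cases}$$

*The threshold for $h$ depends on the problem, and in particular on $n$.*

*Proof.* Let $G$ bound every $|g_j|$ on $Q$. Then $N\le n$, $\sigma\le h^2nG^2\sum\mu_\ell^2$ and $\bar\lambda\le h\sup\mu_\ell$. As $h\to0$, we get $\rho\to R$ and $\varepsilon,\sigma,\bar\lambda\to0$, uniformly in $K$. ∎

**Corollary 4.3 (Iteration count).** *Let $\beta=1$, $X\le R$ and $|g_j|\le G$ on $Q$. Use linear weights and the constant stepsize $R/(G\bar N^{3/2}\sqrt K)$, where $\bar N\ge1$. If the run generates at most $\bar N$ constraints, then*

$$\min_{\ell<K}f(x^\ell)-f^*=O\big(RG\bar N^{3/2}/\sqrt K\big),$$

*with an absolute implied constant.*

*Proof.* We may take $D=GR$. Then $\sqrt\sigma\le R/\bar N$ and $\bar\lambda D\le R^2$, so $A=O(R^2)$. Finally, $t=R\sqrt K/(G\bar N^{3/2})$. ∎

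**Remark 4.4 (Removals at restarts).** For $k>0$, Theorem 4.1 also holds from any $x^0\ge0$ with $f(x^0)\le f(0)$, if $J_{-1}$ is the support of $x^0$. The only change is an extra term $\frac12\omega_0|x^0|^2$ in Lemma 2.2. It is absorbed in Step 3, where $\omega_\ell-\omega_0$ is bounded by $\omega_\ell$. One may therefore return to the best point found, drop all constraints with zero multiplier and restart the average. The theorem then applies to each stage separately.

## 5. Lower bounds

In this section the oracle returns the smallest index $j$ with $\beta g_j(\bar p^\ell)\ge V(\bar p^\ell)$, and only that index is added. This rule satisfies (4). For $\beta=1$ it is a maximum violation oracle.

### 5.1. Staircase problems

We specify a finite set $Q$ by listing the vectors $(C(p),g(p))$. Taking these vectors as the points of $Q$ makes $C$ and the $g_j$ linear.

Choose integers $\nu,m\ge1$, a number $R>0$, and a bound $\hat\lambda$ on the stepsizes. Choose also

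$$u_1\ge\dots\ge u_\nu>0,\qquad c_1>\dots>c_{\nu+1}>0,\qquad\text{with } c_i\le Ru_i\ \text{ for } i\le\nu .$$

For $i\le\nu$, put $d_i=(c_i-c_{i+1})/u_i$ and $b_i=d_i+\hat\lambda u_i$.

There are $n=\nu+m$ constraints. The first $\nu$ are *stairs* and the last $m$ are *hidden*. The set $Q$ contains points $q_1,\dots,q_{\nu+1}$ with

$$C(q_i)=c_i,\qquad g_j(q_i)=\begin{cases}0,& j<i,\ j\le\nu,\\ u_i,& i\le j\le\nu,\\ c_i/R,& j>\nu .\end{cases}$$

If $z$ is the sum of the hidden multipliers, the Lagrangian at $q_i$ is

$$L_i(x)=c_i(1-z/R)-u_i\sum_{j=i}^{\nu}x_j ,$$

where the last term is absent for $i=\nu+1$. Ties among the $q_i$ are broken in favor of the largest index.

To obtain the Slater condition, we add *walls* of one of two kinds.

- **(W1)** For each $j\le n$, a point with Lagrangian $\Gamma(x_j-b_j)$. Here $\Gamma>0$, and $b_j=R/m$ for hidden $j$.
- **(W2)** A single point with Lagrangian $|x|_1-R$. This is used only when $\sum_{j\le\nu}b_j\le R$.

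In both cases the average of the walls is strictly feasible. Moreover $f\ge0$: either $z\le R$ and $L_{\nu+1}\ge0$, or $z>R$ and some wall has a positive Lagrangian.

Let $x^*$ have hidden components $R/m$ and all other components zero. Then $f(x^*)=0$. Thus

$$f^*=0,\qquad |x^*|_1=R,\qquad f(0)=c_1 .$$

With (W1), we may take $X=|(b_1,\dots,b_n)|+\sqrt n\,c_1/\Gamma$. With (W2), we may take $X=R+c_1$.

Let $a\le\infty$ be the first iteration at which a hidden index enters the working set. Let $s(\ell)$ be the smallest $j\le\nu$ with $x_j^\ell<d_j$, or $\nu+1$ if there is none.

**Lemma 5.1.** *Suppose that all stepsizes are at most $\hat\lambda$, and that each $\bar p^\ell$ is a convex combination of $p^0,\dots,p^\ell$. For $\ell\le a$:*

1. *$p^\ell=q_{s(\ell)}$ and $f(x^\ell)\ge c_{\nu+1}$.*
2. *$s(\ell)$ starts at $1$ and increases by at most one per iteration, without ever decreasing. It passes from $i$ to $i+1$ only after stair $i$ has entered and the stepsizes used at $q_i$ sum to at least $d_i/u_i$.*
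3. *If $s(\ell)\le\nu$, then $J_\ell\subseteq\{1,\dots,s(\ell)\}$. In particular, $s(a)=\nu+1$ if $a<\infty$.*

*Proof.* We argue by induction on $\ell$. Write $s=s(\ell)$ and $x=x^\ell$. We maintain in addition that $d_j\le x_j\le b_j$ for $j<s$, and that all stairs beyond $s$ and all hidden constraints have zero multiplier.

For $i<s$, the monotonicity of the $u_j$ gives

$$L_i(x)\le c_i-\sum_{j=i}^{s-1}u_jd_j-u_sx_s=L_s(x),$$

where $u_sx_s$ is omitted if $s=\nu+1$. For $i>s$, we have $L_i(x)=c_i\le c_{s+1}<L_s(x)$. The walls have nonpositive Lagrangians, while $L_s(x)\ge c_{\nu+1}>0$. This proves item 1.

Suppose $s\le\nu$. Then $\bar p^\ell$ is a convex combination of $q_1,\dots,q_s$. At such a point $g_1\le\dots\le g_s=\dots=g_\nu$, and the hidden constraints are at most $g_\nu$. So the oracle returns an index at most $s$, which proves item 3.

Since $g_j(q_s)=0$ for $j<s$, only $x_s$ can change in the dual block. It increases by $\lambda_\ell u_s$ if $s\in J_\ell$, and it remains at most $b_s$. If instead $s=\nu+1$ and $\ell<a$, no multiplier changes. This proves item 2 and completes the induction. ∎

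### 5.2. Exact oracles

**Theorem 5.2.** *Let $\beta=1$ and $R>0$. For each of the two statements below, there are problems indexed by $\nu\to\infty$, with finite $Q$, and numbers $T_\nu\to\infty$ and $\delta_\nu>0$, such that*

$$|x^*|_1=R,\qquad D\le R^2,\qquad X=o(R),$$

*and the statement holds for all stepsizes bounded by $\delta_\nu$ and all $\ell$ with $t_\ell\le T_\nu$.*

1. *If each $\bar p^i$ is any convex combination of $p^0,\dots,p^i$, then*
$$f(x^\ell)-f^*\ge(1-o(1))\,\frac{R^2}{T_\nu}.$$
2. *With Shor's weights,*
$$f(x^\ell)-f^*\ge\Big(\frac14-o(1)\Big)\frac{R^2\ln T_\nu}{T_\nu}.$$

*Proof.* Put $\delta=\delta_\nu=\nu^{-2/3}$ and $\kappa=1+\delta$. For a parameter $0<\alpha\le R/\kappa$, take

$$u_i=\alpha\kappa^{1-i},\qquad c_i=\alpha^2\kappa^{2-i},\qquad \hat\lambda=\delta,\qquad m=\nu .$$

Use walls (W1) with $\Gamma=nc_1/R$. Then

$$c_i/R=(\alpha\kappa/R)\,u_i,\qquad d_i=\alpha\delta,\qquad b_i\le2\alpha\delta\qquad(i\le\nu).$$

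So we may take $D=c_1\le R^2$, and

$$X\le2R\delta\sqrt\nu+R/\sqrt m+R/\sqrt n=o(R).$$

Note that $\nu\delta\to\infty$ and $\ln\kappa^\nu=(1+o(1))\nu\delta$.

For item 1, take $\alpha=R/\kappa$ and

$$T_\nu=\sum_{i\le\nu}d_i/u_i=\kappa^\nu-1 .$$

By Lemma 5.1, $t_a\ge T_\nu$ if $a<\infty$. Thus $t_\ell\le T_\nu$ implies $\ell\le a$, and hence

$$f(x^\ell)\ge c_{\nu+1}=R^2\kappa^{-\nu-1}=(1-o(1))R^2/T_\nu .$$

For item 2, take $\alpha=R/(2\kappa)$. The hidden constraints now equal $u_i/2$ at $q_i$ for $i\le\nu$. Suppose $a<\infty$, and put $Y=t_{a+1}\,g_\nu(\bar p^a)$. By Lemma 5.1, every stair has been passed, so

$$Y\ge\sum_{i\le\nu}d_i=\nu\alpha\delta .$$

For hidden $j$,

$$t_{a+1}\,g_j(\bar p^a)\le\frac Y2+\frac{c_{\nu+1}}{R}\,t_{a+1}.$$

The oracle returns a hidden index only if the left side exceeds $Y$. Therefore

$$t_{a+1}>\frac{R\nu\alpha\delta}{2c_{\nu+1}}=\nu\delta\kappa^\nu=:T_\nu .$$

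Thus $t_\ell\le T_\nu$ again implies $\ell\le a$, and

$$f(x^\ell)\ge c_{\nu+1}=\frac{R^2\nu\delta}{4\kappa T_\nu}.$$

Since $\ln T_\nu=(1+o(1))\nu\delta$, the claim follows. ∎

Theorem 5.2 allows arbitrarily small steps, so it matches both bounds of Corollary 4.2. On the problems of item 2, switching from Shor's weights to linear weights removes the logarithm.

These problems also have $|x^*|=R/\sqrt\nu$. The $\ell_1$ norm in the dynamic bounds therefore cannot be replaced by the Euclidean norm that appears in (3).

**Remark 5.3 (The discretization term).** Fix $T>0$. Take $R=m=1$, $u_i=1$, $c_i=1-(i-1)/(2\nu)$ and the constant stepsize $\hat\lambda=T/\nu$. Use walls (W1) with $\Gamma$ large. For large $\nu$, we may take $D=1$ and $X=2$.

By Lemma 5.1, the error is at least $\frac12$ during the first $K=\nu$ iterations. Each $g^i$ has at most one nonzero entry, so

$$t=T,\qquad N\le\nu,\qquad \sigma\le T^2/\nu .$$

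Letting $\nu\to\infty$ shows that no bound depending only on $R,X,D,t,\sigma,\bar\lambda$ can give the conclusion of Corollary 4.2. In this example, $t$ times the error is at least $\frac12\sqrt{N\sigma}$.

### 5.3. Approximate oracles

**Theorem 5.4.** *Let $\beta>1$ and $\nu\ge2$. There is a problem with $n=\nu+1$ constraints, finite $Q$, $|g_j|\le1$ on $Q$, $R=D=1$ and $X=2$ that has the following property. Suppose the stepsizes are at most $1/(2\nu)$, and $\Theta_\ell=\Omega(t_{\ell+1})$ for a strictly increasing function $\Omega$ with $\Omega(0)=0$. Then*

$$f(x^\ell)-f^*\ge\tfrac12\qquad\text{whenever}\qquad \Omega(t_\ell)\le\beta^{\nu-2}\,\Omega(\tfrac14).$$

*For power weights of order $k$, this holds whenever $t_\ell\le\frac14\beta^{(\nu-2)/(k+1)}$.*

*Proof.* Take $R=m=1$, $u_i=1$, $\hat\lambda=1/(2\nu)$ and $c_{\nu+1}=\frac12$. Choose the remaining $c_i$ so that $d_1=\frac14$ and $d_i=1/(4\nu)$ for $i\ge2$. Then $c_1<1$ and $\sum_{j\le\nu}b_j\le1$, so we can use the wall (W2).

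If $a=\infty$, Lemma 5.1 gives the result. Otherwise, the same lemma shows that the stairs enter in order, at iterations $a_1<\dots<a_\nu<a$, and that $s(a_j)=j$.

Let $1\le j<\nu$ and $\bar p=\bar p^{a_{j+1}}$. Then $V(\bar p)=g_\nu(\bar p)=1$. The points $p^0,\dots,p^{a_j}$ lie in $\{q_1,\dots,q_j\}$, so

$$g_j(\bar p)\ge\Theta_{a_j}/\Theta_{a_{j+1}} .$$

The oracle returned $j+1$ rather than $j$, so $\beta g_j(\bar p)<1$. Hence $\Theta_{a_{j+1}}>\beta\,\Theta_{a_j}$.

Also $t_{a_2}\ge d_1/u_1=\frac14$. It follows that

$$\Omega(t_{a_\nu+1})=\Theta_{a_\nu}>\beta^{\nu-2}\,\Omega(\tfrac14).$$

Every $\ell$ in the statement therefore satisfies $\ell\le a_\nu<a$, and Lemma 5.1 gives $f(x^\ell)\ge\frac12$. ∎

On the same problem, an exact oracle reaches any fixed accuracy in a number of iterations polynomial in $n$, by Corollary 4.3 with $R=X=2$.

For power weights of a fixed order and small steps, Theorems 4.1 and 5.4 also show how accurate the oracle must be. The rates keep their order when $N\ln\beta$ is bounded. No bound uniform in $N$ remains when $N\ln\beta$ is allowed to grow.

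## Concluding Remarks

The asymptotic theory of [ES08] gives the same conclusion for all admissible primal weights and all smart oracles. The rates distinguish between them, because the primal average decides which multipliers may move. With Shor's weights, an old violation that has stopped growing can hide a useful constraint for a long time. Linear weights discount old violations at no extra cost per iteration. They do not compensate for an inexact oracle, which can lose a factor $\beta$ at each new constraint.

Three questions remain open. The best discretization term lies between the orders $\sqrt{N\sigma}$ and $N\sqrt\sigma$. We do not know whether the term $X^2$ is needed for linear weights. Finally, our rates allow removals only at restarts, and do not cover the removals at good steps used in [ES08].

## References

[AAD23] A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson. Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689, 2023.

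[BC81] E. Balas and N. Christofides. A restricted Lagrangean approach to the traveling salesman problem. *Math. Program.* 21, 1981.

[BS09] A. Belloni and C. Sagastizábal. Dynamic bundle methods. *Math. Program.* 120, 2009.

[DHHW22] D. Dadush, C. Hojny, S. Huiberts and S. Weltge. A simple method for convex optimization in the oracle model. *IPCO*, 2022. arXiv:2011.08557.

[EGM94] L. Escudero, M. Guignard and K. Malik. A Lagrangian relax-and-cut approach for the sequential ordering problem with precedence relationships. *Ann. Oper. Res.* 50, 1994.

[ES08] G. Emiel and C. Sagastizábal. Dynamic subgradient methods. Optimization Online, 2008.

[GPS15] E. Gustavsson, M. Patriksson and A.-B. Strömberg. Primal convergence from dual subgradient methods for convex optimization. *Math. Program.* 150, 2015.

[Har98] C. Harris. On the rate of convergence of continuous-time fictitious play. *Games Econom. Behav.* 22, 1998.

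[LPS99] T. Larsson, M. Patriksson and A.-B. Strömberg. Ergodic, primal convergence in dual subgradient schemes for convex programming. *Math. Program.* 86, 1999.

[Luc05] A. Lucena. Non delayed relax-and-cut algorithms. *Ann. Oper. Res.* 140, 2005.

[NO09] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.* 19, 2009.

[NSL15] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.

[PS10] J. Peypouquet and S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. *J. Convex Anal.* 17, 2010.

[Rob51] J. Robinson. An iterative method of solving a game. *Ann. of Math.* 54, 1951.

[SC96] H. Sherali and G. Choi. Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs. *Oper. Res. Lett.* 19, 1996.

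[Sho85] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions.* Springer, 1985.
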